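\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}

\title[The Exact Feature Budget]{The Exact Feature Budget for Optimizing Multivariate Performance Measures in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Features for the $F_1$-score, precision or AUC are usually selected through a convex surrogate, with no guarantee on the measure itself. We determine how many features a polynomial-time method needs in order to match the best linear classifier on $B$ features. Let the features be jointly log-concave, let the eigenvalues of their correlation matrix be at least $\lambda$, and let the labels be arbitrary. For any fixed accuracy and class prior, we give a polynomial-time algorithm that matches the best $B$-feature classifier on any of these measures with at most $B/\lambda$ features. For uncorrelated features, this is an approximation scheme for best-subset selection that never exceeds the budget. The number of labeled examples is logarithmic in the dimension. The factor $1/\lambda$ is exact: for every $\lambda<1$, achieving any smaller constant is NP-hard, even for Gaussian features. For Gaussian features we also handle arbitrarily rare positives, at the cost of a constant number of additional features.
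\end{abstract}

\maketitle

\section{Introduction}

A retrieval system is judged by what it returns, and most of a collection is irrelevant to any one query. Its quality is therefore reported by the $F_1$-score, the precision/recall breakeven point (PRBEP), precision at a cutoff, or the area under the ROC curve (AUC). These measures are not averages of a loss over single examples. SVM$^{perf}$ \cite{J} treats them by minimizing a structured hinge loss.

Fast prediction also calls for a classifier that reads few features. Mao and Tsang \cite{MT} combined the two requirements. They added a regularizer with a feature budget $B$ to the structured hinge loss, and solved the resulting convex program by cutting planes. Two gaps separate that program from its goal. Its objective is a surrogate, and its solution may use many more than $B$ features. This leaves the underlying question: \emph{with how many features can an efficient method match the best $B$-feature linear classifier on the measure itself?}

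Earlier work addresses the two gaps separately. One direction controls the number of features, but for convex objectives. Axiotis and Sviridenko \cite{AS} match the best $B$-sparse vector with $O(\kappa B)$ features, where $\kappa$ is a restricted condition number. Under the Small-Set Expansion Hypothesis, the exponent of $\kappa$ cannot be lowered \cite{LMW}.

The other direction optimizes the classification error itself, with arbitrary labels and an assumption on the features. For log-concave features, polynomial regression attains error $\mathrm{OPT}+\epsilon$, but its output is neither linear nor sparse \cite{KKMS}. A dense linear classifier with this error can be found for Gaussian features \cite{DKKTZ}. For sparse homogeneous halfspaces and isotropic log-concave features, error $O(\mathrm{OPT})+\epsilon$ is attainable from few examples \cite{ABHZ}. A constant factor in the error, however, can turn a good $F_1$-score into zero.

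We close both gaps for log-concave features. Let $m$ be the number of features, and let $\lambda$ be a lower bound on the eigenvalues of their correlation matrix. Our contributions are the following.

\begin{itemize}
\item \emph{$B/\lambda$ features suffice} (Theorem \ref{thm:main} and Corollary \ref{cor}). For each fixed accuracy, a polynomial-time algorithm returns a list of linear classifiers with at most $B/\lambda$ features each. Any given $B$-feature classifier is matched by a member of the list, in the whole contingency table and at all thresholds. The degree of the polynomial does not depend on $B$, and $\mathrm{poly}(B/\lambda)\log m$ labeled examples are enough.

\item \emph{$B/\lambda$ features are necessary} (Theorem \ref{thm:hard}). For all $\lambda,\gamma\in(0,1)$, the task is NP-hard with $(1-\gamma)B/\lambda$ features.

\item \emph{Rare positives remain tractable for Gaussian features} (Theorem \ref{thm:rare}). $F_1$ and PRBEP can be optimized to within $\epsilon$ with $B/\lambda+O_\epsilon(1)$ features, in time polynomial in $m$, $1/\lambda$ and the inverse class prior.
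\end{itemize}

The regularizer of \cite{MT} is central to the method. The space of weight vectors can be covered by polynomially many convex cells, in each of which performance depends essentially only on the variance of the score. The regularizer accounts for the variance that sampling features adds, and we show how to round it with arbitrarily small loss.

Section \ref{sec:measures} sets up the problem and Section \ref{sec:reg} adapts the regularizer. Sections \ref{sec:flat} and \ref{sec:alg} develop the algorithm, and Section \ref{sec:hard} proves the lower bound. Section \ref{sec:rel} compares with existing methods, and Section \ref{sec:rare} treats rare positives. The longer proofs are in the appendices.

Throughout, $m\ge2$ and $1\le B\le m$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A vector is $B$-sparse if $\|w\|_0\le B$. The constant $C$ may change from line to line. As is customary, we count operations on real numbers and treat semidefinite programs of polynomial size as solvable exactly.

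\section{Multivariate Performance Measures of a Linear Score}\label{sec:measures}

Examples $(x,y)\in\R^m\times\{0,1\}$ are drawn independently from an unknown distribution with $\pi=\Pr(y=1)$. We assume that $x$ has a log-concave density and is standardized:
\begin{equation}\label{eq:assume}
\E x=0,\qquad \Sigma=\E xx^T,\qquad \Sigma_{jj}=1,\qquad \Sigma\succeq\lambda I,\qquad 0<\lambda\le1 .
\end{equation}
Nothing is assumed about $y$.

For $w\ne0$ and $q\in[0,1]$, choose $t$ with $\Pr(w\cdot x>t)=q$ and put
\[
\TP_w(q)=\Pr(w\cdot x>t,\ y=1).
\]
This function is $1$-Lipschitz in $q$. It determines the contingency table at every threshold, and hence the usual measures:
\begin{equation}\label{eq:measures}
\begin{gathered}
F_1=\max_q\frac{2\TP_w(q)}{\pi+q},\qquad
\mathrm{Prec}@q=\frac{\TP_w(q)}{q},\qquad
\mathrm{Rec}@q=\frac{\TP_w(q)}{\pi},\\
\mathrm{PRBEP}=\mathrm{Rec}@\pi,\qquad
\mathrm{AUC}=\frac{\int_0^1\TP_w(q)\,dq-\pi^2/2}{\pi(1-\pi)},\\
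\mathrm{Accuracy}=\max_q\,\big(1-\pi-q+2\TP_w(q)\big).
\end{gathered}
\end{equation}
For fixed $\pi,q\in(0,1)$, each of them is a Lipschitz function of $\TP_w$ in the supremum norm.

We use two facts about log-concave distributions. First, a one-dimensional marginal $s$ with mean $0$ and variance $1$ has density at most $1$, and $\Pr(|s|>t)\le e^{1-t}$ \cite{LV}. Second, by the recent proof of the Kannan--Lov\'asz--Simonovits conjecture \cite{BKL,BK}, a log-concave vector $Z$ satisfies
\begin{equation}\label{eq:poincare}
\Var f(Z)\le\rho\,\E|\nabla f(Z)|^2\quad\text{for all smooth $f$},
\end{equation}
where $\rho$ is a universal constant times $\|\mathrm{Cov}\,Z\|$. For Gaussian $Z$ this is classical, with $\rho=\|\mathrm{Cov}\,Z\|$.

\section{The Budgeted Regularizer}\label{sec:reg}

Let $\mathcal D_b=\{d\in[0,1]^m:\sum_jd_j\le b\}$. The convex regularizer of \cite{MT} is $\min_{d\in\mathcal D_B}\frac12\sum_jw_j^2/d_j$, where $0/0=0$. It is argued there that real and binary $d$ lead to the same solution, but this fails in general. Take $B=1$ and the points $\pm e_1,\pm e_2$, labeled by their signs. Real $d$ permits zero loss, whereas a single feature gives two of the points the score $0$.

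We use the regularizer in a different way. Let $A$ be a symmetric matrix with unit columns $a_1,\dots,a_m$ and $A^2\succeq\lambda I$, and let $\theta\in\R^m$. The main case is $A\approx\Sigma^{1/2}$ and $\theta=0$, where $|Aw|^2$ approximates the variance of the score. Define
\begin{equation}\label{eq:V}
\mathcal V(w,d)=|Aw-\theta|^2+\lambda\sum_{j=1}^m\Big(\frac{w_j^2}{d_j}-w_j^2\Big).
\end{equation}
This function is jointly convex, because $|Aw-\theta|^2-\lambda|w|^2$ and $w_j^2/d_j$ are convex. It equals $|Aw-\theta|^2$ when $d$ is the indicator of the support of $w$. For fractional $d$, the second term will pay for keeping feature $j$ with probability about $d_j/\lambda$ or less.

\section{From Performance Measures to Flat Tensors}\label{sec:flat}

We first replace the curve $\TP_w$ by finitely many polynomials in $w$.

\begin{lemma}\label{lem:moments}
For all $K,\epsilon>0$ there are $k$ and $\delta>0$ with the following property. Let $\mu,\mu'$ be nonnegative measures on $\R$, under each of which $e^{|s|/K}$ has integral at most $K$. If their moments of orders $0,\dots,k$ differ by at most $\delta$, then for all $t$,
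\[
\mu(s>t+\epsilon)-\epsilon\le\mu'(s>t)\le\mu(s>t-\epsilon)+\epsilon .
\]
\end{lemma}
\begin{proof}
These measures form a weakly compact set. On it the moments are continuous, by uniform integrability, and they determine the measure. A sequence of counterexamples with $k\to\infty$ and $\delta\to0$ therefore has a subsequence along which $\mu$ and $\mu'$ have the same limit. Their L\'evy distance then tends to $0$, a contradiction.
\end{proof}

For a symmetric tensor $T$ of order $j$, write $T[z]=\langle T,z^{\otimes j}\rangle$, and let $\|T\|_{(a)}$ be the operator norm of $T$ arranged as an $m^a\times m^{j-a}$ matrix. Call $T$ \emph{$K$-flat} if $\|T\|_{(a)}\le K$ for $1\le a\le\min(2,j)$. This is a semidefinite constraint, and $\|T\|_F\le K$ implies it.

Given a centered random vector $Z$ and a random variable $y\in[0,1]$, define symmetric tensors $P_j,L_j$ of order $j$ by the expansions near $z=0$
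\begin{equation}\label{eq:tensors}
\log\E e^{z\cdot Z}=\sum_{j\ge2}P_j[z],\qquad
\frac{\E\,ye^{z\cdot Z}}{\E e^{z\cdot Z}}=\E y+\sum_{j\ge1}L_j[z].
\end{equation}
For $j\le k$, the moments $\E(z\cdot Z)^j$ and $\E\,y(z\cdot Z)^j$ are fixed polynomials in $\E y$ and the numbers $P_i[z],L_i[z]$ with $i\le k$.

\begin{proposition}\label{prop:flat}
If $Z$ satisfies \eqref{eq:poincare}, then $P_j$ for $j\ge3$ and $L_j$ for $j\ge1$ are $K$-flat, where $K$ depends only on $j$ and $\rho$.
\end{proposition}

The proof is in Appendix \ref{app:flat}. The one exception is $P_2[z]=\frac12\Var(z\cdot Z)$, which we control through \eqref{eq:V}.

\section{Two-Layer Algorithm}\label{sec:alg}

Fix $K\ge2$. Let $\mathcal T$ be a family of at most $K$ tensors, each $K$-flat and of order between $1$ and $K$. With $A$ and $\theta$ as in Section \ref{sec:reg}, the \emph{signature} of $w$ is
\[
\sigma(w)=\big(|z|^2,\ (T[z])_{T\in\mathcal T}\big),\qquad z=Aw-\theta .
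\]
We want to reproduce the signature of an unknown $B$-sparse vector. The outer layer guesses a convex cell that contains this vector, and the inner layer selects features within the cell.

\subsection{Cell Generation}

For $T$ of order $j\ge2$, let $M_T(v)$ be the contraction of $T$ with $v$, arranged as an $m\times m^{j-2}$ matrix. For $j=1$, let it be the scalar $T[v]$. Define the seminorm $N(v)=\max_{T\in\mathcal T}\|M_T(v)\|$. Changing one argument of $T$ at a time gives
\begin{equation}\label{eq:lip}
|T[z]-T[z']|\le j\max(|z|,|z'|)^{j-1}N(z-z').
\end{equation}

Let $g$ be a standard Gaussian vector. For $d_1\times d_2$ matrices $M_i$, \cite[Theorem 4.1.1]{Tropp} states that
\[
\E\Big\|\sum_ig_iM_i\Big\|\le\sqrt{2v\log(d_1+d_2)},\qquad
v=\max\Big(\Big\|\sum_iM_iM_i^T\Big\|,\Big\|\sum_iM_i^TM_i\Big\|\Big).
\]
For $M_i=M_T(e_i)$ and $j\ge2$, the two norms in $v$ are $\|T\|_{(1)}^2$ and $\|T\|_{(2)}^2$. For $j=1$ both equal $\|T\|_{(1)}^2$. Hence
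\[
\E N(g)\le\ell:=K^2\sqrt{2\log(2m^K)} .
\]

\begin{lemma}\label{lem:cover}
Let $N$ be any seminorm with $\E N(g)\le\ell$, let $\beta>0$, and put $c=\beta g/(2\ell)$. Then for every $z$,
\[
\Pr\big(N(z-c)\le\beta\big)\ge\tfrac12\exp(-2\ell^2|z|^2/\beta^2).
\]
\end{lemma}
\begin{proof}
The symmetric set $S=\{N\le2\ell\}$ has Gaussian measure at least $1/2$. With $u=2\ell z/\beta$, the probability equals
$\Pr(g\in u+S)=e^{-|u|^2/2}\,\E[1_S(g)\cosh(u\cdot g)]$, and $\cosh\ge1$.
\end{proof}

Since $\ell^2=O(\log m)$, polynomially many random centers $c$ suffice for any bounded $z$.

\subsection{Feature Selection within a Cell}

For a center $c$ and a number $r$, the inner layer solves the convex problem
\begin{equation}\label{eq:program}
\text{find }w\in\R^m,\ d\in\mathcal D_b\quad\text{s.t.}\quad N(Aw-\theta-c)\le\beta,\quad\mathcal V(w,d)\le r .
\end{equation}
It then rounds the solution in three steps, with a parameter $\tau\in(0,1)$. The first two steps ignore coordinates with $w_j=0$.

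\textbf{Sampling.} Define $p'_j$ by $1/p'_j-1=(1+\tau)\lambda(1/d_j-1)$, and let
\[
p_j=\max\big(p'_j,\ \min(1,|w_j|/\tau^2)\big),\qquad v_j=w_j^2(1/p_j-1).
\]
Draw independent $s_j\in\{0,1\}$ with means $p_j$. The sampling error $\zeta=\sum_jw_j(s_j/p_j-1)a_j$ has covariance $W=\sum_jv_ja_ja_j^T$.

\textbf{Calibration.} For correlated features, $W$ may have large eigenvalues, and errors in those directions would change the signature. We remove them by reweighting the sampled features:
\[
u=(W+\tau I)^{-1}\zeta,\qquad w'_j=\frac{s_j}{p_j}\,(w_j-v_j\,a_j\cdot u).
\]

\textbf{Padding.} Let $z=Aw-\theta$ and $\alpha^2=\max(0,\ r-|z|^2-\E|\tau u|^2)$. Let $f_1,\dots,f_h$ be an orthonormal basis of the span of $a_1,\dots,a_h$, where $h=\lceil\tau^{-2}\rceil$. With independent random signs, define $\hat w$ by
\[
A\hat w=Aw'+\frac{\alpha}{\sqrt h}\sum_{i=1}^h\pm f_i .
\]

\begin{proposition}\label{prop:round}
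There are constants $C_0=C_0(K,\tau)\ge h$ and $C_1=C_1(K)$ such that the following holds. Let $m\ge h$, $d\in\mathcal D_b$ and $\mathcal V(w,d)\le r\le K^2+2$, and put $\hat z=A\hat w-\theta$. With probability at least $1/2$,
\[
\|\hat w\|_0\le\frac b\lambda+C_0,\qquad
\big||\hat z|^2-r\big|\le C_1\tau^{1/4},\qquad
\max_{T\in\mathcal T}|T[\hat z]-T[z]|\le C_1\tau^{1/4}.
\]
\end{proposition}

The proof is in Appendix \ref{app:round}.

\subsection{The Proposed Algorithm}

Algorithm \ref{alg} combines the two layers.

\begin{algorithm}
\caption{Sparse signature matching}\label{alg}
\begin{algorithmic}[1]
\STATE Input: $A,\lambda,\theta,\mathcal T,B$ and constants $\beta,\tau\in(0,1)$
\IF{$B\le C_0(1+K^2/\beta)$}
\STATE For every support of size $B$, take a $\beta$-net, in the norm $|Aw|$, of the vectors on that support with $|Aw-\theta|\le K$. Return the union of these nets.
\ENDIF
\STATE Set $b=B-C_0$ if $\theta=0$, and $b=B$ otherwise
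\STATE Draw $\lceil12\exp(2\ell^2K^2/\beta^2)\rceil$ independent centers $c$ as in Lemma \ref{lem:cover}
\FOR{each center $c$ and each multiple $r$ of $\beta$ in $[0,K^2+2]$}
\STATE If \eqref{eq:program} is feasible, round a solution ten times independently
\ENDFOR
\STATE Return the rounded vectors with at most $b/\lambda+C_0$ nonzero entries
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:core}
For every $K$ and $\delta>0$ there are $\beta,\tau,C$ such that Algorithm \ref{alg} runs in time $m^C$ and has the following properties. Each returned vector has at most $B/\lambda+C$ nonzero entries, and at most $B/\lambda$ if $\theta=0$. For any $B$-sparse $w^*$ with $|Aw^*-\theta|\le K$, with probability at least $0.99$ some returned $w$ has $\|\sigma(w)-\sigma(w^*)\|_\infty\le\delta$.
\end{theorem}
\begin{proof}
The signature is a Lipschitz function of $z$ on $\{|z|\le K\}$, with a constant depending only on $K$. This settles the case in which the nets are returned, since $B$ is then bounded by a constant.

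Otherwise $m\ge B>C_0\ge h$. The time bound follows from $\ell^2=O(\log m)$. The sparsity bounds follow from the last line of the algorithm and $(B-C_0)/\lambda+C_0\le B/\lambda$.

Let $z^*=Aw^*-\theta$, and let $d^*$ be $b/B$ times the indicator of the support of $w^*$. Then $d^*\in\mathcal D_b$, and
\[
\mathcal V(w^*,d^*)=|z^*|^2+\lambda|w^*|^2(B/b-1)\le|z^*|^2+\beta .
\]
Indeed, the second term vanishes if $\theta\ne0$, and is at most $K^2C_0/b\le\beta$ if $\theta=0$.

By Lemma \ref{lem:cover}, with probability at least $1-e^{-6}$ some center has $N(z^*-c)\le\beta$. Take this center and an $r$ with $\beta\le r-|z^*|^2\le2\beta$. Then \eqref{eq:program} is feasible, and every solution satisfies $N(z-z^*)\le2\beta$ and $|z|^2\le r$. By \eqref{eq:lip}, $|T[z]-T[z^*]|\le C(K)\beta$ for all $T\in\mathcal T$. With probability at least $1-2^{-10}$, one of the ten roundings satisfies Proposition \ref{prop:round}. It remains to take $\beta$ and $\tau$ small.
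\end{proof}

\subsection{Finding the Tensors from Few Examples}

The tensors cannot be estimated in operator norm from $O(\log m)$ examples. Instead we fit flat tensors to entrywise estimates. For this we use a rough preconditioner, that is, a matrix $M$ with $M\preceq\Sigma\preceq\kappa M$. If the eigenvalues of $\Sigma$ lie in $[\lambda,\kappa\lambda]$, then $M=\lambda I$ will do. For arbitrary $\Sigma$, the empirical covariance of $O(m)$ \emph{unlabeled} examples provides such a matrix with $\kappa=3$, with high probability \cite{ALPT}.

\begin{theorem}\label{thm:main}
For all $\epsilon>0$ and $\kappa\ge1$ there are a constant $C$ and a randomized algorithm with the following properties. Let $x$ be log-concave and satisfy \eqref{eq:assume}, and let $y$ be arbitrary. The algorithm receives $B$, $\lambda$, a preconditioner $M$ and $C(B/\lambda)^C\log m$ labeled examples. In time $(m/\lambda)^C$ it returns at most $m^C$ vectors, each with at most $B/\lambda$ nonzero entries. For any $B$-sparse $w^*\ne0$, with probability at least $0.9$ some returned $w$ satisfies
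\[
\sup_{0\le q\le1}|\TP_w(q)-\TP_{w^*}(q)|\le\epsilon .
\]
\end{theorem}
\begin{proof}
Let $k\ge2$ be large and then $\delta$ small, in terms of $\epsilon$ and $\kappa$, and put $\eta=\delta(\lambda/2B)^k$. The entries of $\Sigma$, and of the tensors \eqref{eq:tensors} of $(x,y)$ up to order $k$, are fixed polynomials in the means of $x_{i_1}\cdots x_{i_j}$ and $yx_{i_1}\cdots x_{i_j}$, $j\le k$. These monomials have second moments at most $C$. By the median-of-means estimator, $C\eta^{-2}\log m$ examples give all the entries to within $\eta$ with probability $0.99$. Assume that this happens.

Find a matrix $\hat\Sigma$ with unit diagonal, $\hat\Sigma\succeq\lambda I$ and $\hat\Sigma\succeq M$, whose entries are within $\eta$ of the estimates. This semidefinite program is feasible, since $\Sigma$ solves it. Put $A=\hat\Sigma^{1/2}$ and $Z=A^{-1}x$. Then $w\cdot x=Aw\cdot Z$ and $\mathrm{Cov}\,Z\preceq\kappa I$. By Proposition \ref{prop:flat}, the tensors $P_3,\dots,P_k,L_1,\dots,L_k$ of $(Z,y)$ are $K$-flat for some $K=K(k,\kappa)\ge2k$.

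For each of these tensors $T$, the numbers $T(a_{i_1},\dots,a_{i_j})$ are the entries that we estimated. A second feasible semidefinite program thus yields a symmetric $K$-flat $\hat T$ for which these numbers are within $\eta$ of the estimates. Whenever $\|w\|_1\le2B/\lambda$, we have
\begin{equation}\label{eq:transfer}
|\hat T[Aw]-T[Aw]|\le2\eta\|w\|_1^j\le2\delta,\qquad
\big||Aw|^2-w^T\Sigma w\big|\le2\delta .
\end{equation}

Run Algorithm \ref{alg} on the tensors $\hat T$ with $\theta=0$, and discard zero vectors. Scale $w^*$ so that its score has variance $1$. Then $\|w^*\|_1^2\le B/\lambda$, and so $|Aw^*|^2\le2$. Let $w$ be the vector given by Theorem \ref{thm:core}. Since $|Aw|^2\le3$ and $\|w\|_0\le B/\lambda$, we have $\|w\|_1^2\le3B/\lambda^2$. Thus \eqref{eq:transfer} applies to both vectors. Their true score variances, and their true values $T[Aw]$ and $T[Aw^*]$, are bounded by $C$ and differ by at most $5\delta$.

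By \eqref{eq:tensors}, the moments of the two scores up to order $k$ differ by at most $C(k,\kappa)\delta$, both overall and on the event $y=1$. Apply Lemma \ref{lem:moments} with accuracy $\epsilon/4$, and recall that $w^*\cdot x$ has density at most $1$. For every $t$, replacing $w$ by $w^*$ changes each of $\Pr(w\cdot x>t)$ and $\Pr(w\cdot x>t,y=1)$ by at most $\epsilon/2$. Since $\TP_{w^*}$ is $1$-Lipschitz, the claim follows.
\end{proof}

\begin{corollary}\label{cor}
Fix $\epsilon,\kappa,\pi$ and a measure in \eqref{eq:measures}. Under the assumptions of Theorem \ref{thm:main}, and with resources of the same form, one can find a linear classifier with at most $B/\lambda$ features whose value is at least the best value with $B$ features minus $\epsilon$, with probability at least $0.8$. For uncorrelated features it uses at most $B$ features.
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:main} to an optimal $w^*$, with a smaller accuracy parameter. By the Dvoretzky--Kiefer--Wolfowitz inequality, $C\log m$ fresh examples estimate the contingency tables of all listed vectors, uniformly in the threshold. Return the empirically best classifier.
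\end{proof}

Only this last step depends on the measure, and it works for any efficiently computable Lipschitz function of $\TP_w$.

\section{Optimality of the Feature Budget}\label{sec:hard}

The lower bound holds for an explicitly given probit model. Here $(x,g)$ is a centered Gaussian vector, $g$ is a scalar of variance $1$, and $y=1$ when $g$ exceeds its upper $\pi$-quantile.

\begin{theorem}\label{thm:hard}
Fix rational $\lambda,\gamma,\pi\in(0,1)$ and a measure in \eqref{eq:measures}. There are constants $c$ and $\epsilon>0$ such that, given $B$ and a probit model satisfying \eqref{eq:assume}, it is NP-hard to distinguish the following cases:
\begin{enumerate}
\item some vector with $B$ features has value at least $c$;
\item every vector with at most $(1-\gamma)B/\lambda$ features has value at most $c-\epsilon$.
\end{enumerate}
Hence the factor $1/\lambda$ in Corollary \ref{cor} cannot be lowered unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
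\end{theorem}
\begin{proof}
We reduce from Label Cover. An instance is a $D$-regular bipartite graph on $B$ vertices, with a map $\phi_{e,u}:[r]\to[r]$ for each edge $e$ and endpoint $u$. A labeling $l$ satisfies $e=uv$ if $\phi_{e,u}(l_u)=\phi_{e,v}(l_v)$. For each $\xi>0$ there is $r\ge2$ such that it is NP-hard to distinguish satisfiable instances from those in which at most a fraction $\xi$ of the edges can be satisfied \cite{Raz,Feige}. (The biregular instances of \cite{Feige} become regular after duplicating vertices.)

There are $m=Br$ features, one for each vertex and label. Let $w_u\in\R^r$ be the block of $w$ at $u$, let $S_u$ be the sum of its entries, and let $\bar S$ be the average of the $S_u$. Let $\phi_{e,u}w_u\in\R^r$ be obtained by summing $w_u$ over the fibers of $\phi_{e,u}$. With $\eta=\gamma/6$, define $\Sigma$ by the quadratic form
\[
Q(w)=\lambda|w|^2+(1-\lambda)\Big(\frac{1-\eta}{D}\sum_{e=uv}|\phi_{e,u}w_u-\phi_{e,v}w_v|^2+\eta\sum_u(S_u-\bar S)^2\Big).
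\]
Then $\Sigma\succeq\lambda I$ and $\Sigma_{jj}\le1$. Rescaling the features to variance $1$ therefore gives \eqref{eq:assume}, and does not affect the problem. Set $\mathrm{Cov}(x_j,g)=\sqrt{\lambda/m}$ for all $j$. This is consistent because $(\lambda/m)\mathbf 1^T\Sigma^{-1}\mathbf 1\le1$.

Let $\varrho$ be the correlation of $w\cdot x$ and $g$. If $\bar S\le0$, then $\varrho\le0$. Otherwise scale $w$ so that $\bar S=1$, which gives $\varrho^2=\lambda B/(rQ(w))$. The indicator of a satisfying labeling has $Q=\lambda B$, and so $\varrho^2=1/r$.

Now suppose that at most a fraction $\xi$ of the edges can be satisfied. Let $\bar S=1$ and $n_u=\|w_u\|_0$, with $\sum_un_u\le(1-\gamma)B/\lambda$. Call an edge \emph{bad} if the supports at its two ends contain a pair of labels that satisfies it. Vertices with $n_u>\xi^{-1/3}$ touch at most a fraction $2\xi^{1/3}/\lambda$ of the edges. Random labels from the supports satisfy each remaining bad edge with probability at least $\xi^{2/3}$. So the fraction of bad edges is at most $\beta=3\xi^{1/3}/\lambda$. If $f_u$ is the fraction of edges at $u$ that are bad, then $\sum_uf_u\le\beta B$.

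On an edge that is not bad, $\phi_{e,u}w_u$ and $\phi_{e,v}w_v$ have disjoint supports. Moreover, $|w_u|^2$ and $|\phi_{e,u}w_u|^2$ are both at least $S_u^2/n_u$. Therefore
\[
Q(w)\ge(1-\eta)\sum_u(1-f_u)\frac{S_u^2}{n_u}+(1-\lambda)\eta\sum_u(S_u-1)^2 .
\]
Suppose that $Q(w)\le B$. The last term and the Cauchy--Schwarz inequality give
\[
\sum_uf_uS_u\le\beta B+B\sqrt{\frac{\beta}{(1-\lambda)\eta}}\le\eta B
\]
for small enough $\xi$. A second application of Cauchy--Schwarz gives
\[
Q(w)\ge(1-\eta)\frac{\big(\sum_u(1-f_u)S_u\big)^2}{\sum_un_u}
\ge\frac{(1-\eta)^3}{1-\gamma}\lambda B\ge\frac{1-\gamma/2}{1-\gamma}\lambda B .
\]
Whether or not $Q(w)\le B$, we obtain $\varrho^2\le\frac1r\max\big(\lambda,\frac{1-\gamma}{1-\gamma/2}\big)<\frac1r$.

Finally, for $0<q<1$ the Gaussian orthant probability $\TP_w(q)$ is strictly increasing in $\varrho$. For $0<\varrho<1$, its derivative in $q$ tends to $1$ as $q\to0$ and to $0$ as $q\to1$. The maxima in \eqref{eq:measures} are then attained in $(0,1)$. Thus each measure is a nondecreasing function of $\varrho$ that is strictly increasing on $(0,1)$. The constant gap in $\varrho$ gives a constant gap in the measure.
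\end{proof}

\section{Relations to Existing Methods}\label{sec:rel}

\subsection{Connections to Budgeted Relaxations}

The regularizer of \cite{MT} extends the Feature Generating Machine \cite{TWT}, and is half the square of the $k$-support norm \cite{AFS}. Splitting off $\lambda I$ as in \eqref{eq:V} is the perspective reformulation \cite{FG}. Independent rounding of this relaxation was used for convex losses in \cite{PWE}. Our calibration step follows an idea from survey sampling \cite{DS}. Proposition \ref{prop:round} combines these ingredients so that all the flat polynomials, and the variance, are reproduced together.

\subsection{Connection to Sparse Convex Optimization}

Compared with \cite{AS,LMW}, our upper bound covers nonconvex measures, our lower bound needs only $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and the two agree in the leading constant. The number of selected features also does not depend on the largest eigenvalue. On the other hand, those papers work with restricted eigenvalues, while our $\lambda$ bounds the whole spectrum.

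\subsection{Connections to Agnostic Learning}

Known consistent methods for $F_1$ reduce it to class probability estimation \cite{NVA} or to cost-sensitive classification \cite{PUG}. They do not solve these subproblems under a feature budget. Proper agnostic learners achieve a constant factor for log-concave features \cite{ABL,Zheng} and nearly optimal error for Gaussian features \cite{DKKTZ,TV,Biased}, again without a budget. To our knowledge, no approximation scheme for best-subset classification was known, even for accuracy and standard Gaussian features. For statistical query algorithms, an exponent that grows with $1/\epsilon$ is unavoidable already when $B=m$ \cite{DKPZ}.

Several of our tools come from this area and its neighbors. Moment matching for log-concave scores appears in \cite{KKM}, and iterating the Poincar\'e inequality to bound moment tensors appears in \cite{KS}. Appell polynomials and cumulant bounds are central to \cite{BKL,BK}. Lemma \ref{lem:cover} is Talagrand's argument for the dual Sudakov inequality \cite{LT}, and random contractions were used for tensor decomposition in \cite{MSS}.

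\section{Feature Selection with Rare Positives}\label{sec:rare}

For $F_1$, Corollary \ref{cor} invokes Theorem \ref{thm:main} with accuracy of order $\epsilon\pi$. Its exponent therefore grows as the positives become rare. For Gaussian features this can be avoided by first locating a center $\theta$ near the optimal classifier.

\begin{theorem}\label{thm:rare}
For every $\epsilon\in(0,1)$ there are $C=C(\epsilon)$ and a randomized algorithm with the following properties. Let $x$ be Gaussian and satisfy \eqref{eq:assume}, and let $y$ be arbitrary. The algorithm receives $B,\lambda,\Sigma,\pi$, a rate $q\le\pi/\epsilon$ and
\[
\frac C\pi\Big(\frac{B\log(e/\pi)}{\lambda}\Big)^C\log m
\]
examples. In time $(m/\lambda\pi)^C$ it returns a vector $w$ with at most $B/\lambda+C$ nonzero entries. With probability at least $0.8$, the $\mathrm{Rec}@q$ of $w$ is at least that of the best $B$-sparse vector minus $\epsilon$.
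\end{theorem}

The proof is in Appendix \ref{app:rare}. PRBEP is the case $q=\pi$. For $F_1$, rates above $\pi/\epsilon$ give a value below $2\epsilon$. Running the algorithm for the multiples of $\epsilon\pi$ up to $\pi/\epsilon$, with repetition and validation, therefore optimizes $F_1$ to within $O(\epsilon)$.

\section{Conclusion}

For log-concave features and arbitrary labels, $B/\lambda$ features suffice to match the best $B$-feature linear classifier in polynomial time, on every measure in \eqref{eq:measures}. No smaller multiple of $B$ suffices unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The budgeted regularizer of Mao and Tsang attains this threshold once it is restricted to a cell and rounded with calibration. These results concern tractability: we have not estimated the exponents, and we do not claim that the algorithm is practical. Extending Theorem \ref{thm:rare} to all log-concave features remains open.

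\appendix

\section{Proof of Proposition \ref{prop:flat}}\label{app:flat}

Define the symmetric Appell tensors $H_j(u)$ by
\[
\frac{e^{z\cdot u}}{\E e^{z\cdot Z}}=\sum_{j\ge0}H_j(u)[z].
\]
For a symmetric tensor $T$ of order $j$, put $f_T(u)=\langle H_j(u),T\rangle$. Let $j\ge1$. Taking expectations in the generating function gives $\E f_T(Z)=0$. Differentiating it gives $\partial_if_T=f_{T_i}$, where $T_i$ is the contraction of $T$ with $e_i$. Since $\sum_i\|T_i\|_F^2=\|T\|_F^2$, induction with \eqref{eq:poincare} yields
\begin{equation}\label{eq:appell}
\E f_T(Z)^2\le\rho^j\|T\|_F^2 .
\end{equation}
As $\langle L_j,T\rangle=\E\,yf_T(Z)$, we get $\|L_j\|_F\le\rho^{j/2}$.

For tensors $T,T'$ of orders $a,b\ge1$, let $G_{ab}(T,T')=\E f_T(Z)f_{T'}(Z)$, symmetrizing the arguments if necessary. By \eqref{eq:appell}, this bilinear form has norm at most $\rho^{(a+b)/2}$. With $\Lambda(z)=\log\E e^{z\cdot Z}$, multiplying two generating functions and taking expectations gives
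\[
e^{\Lambda(s+t)-\Lambda(s)-\Lambda(t)}=1+\sum_{a,b\ge1}G_{ab}(s^{\otimes a},t^{\otimes b}).
\]
Take logarithms and compare the terms of degree $a$ in $s$ and degree $b$ in $t$:
\[
\binom{a+b}{a}\langle P_{a+b},s^{\otimes a}\otimes t^{\otimes b}\rangle
=\sum_{n\ge1}\frac{(-1)^{n-1}}{n}\sum\Big(\bigotimes_{i=1}^nG_{a_ib_i}\Big)(s^{\otimes a},t^{\otimes b}).
\]
The inner sum runs over positive integers with $\sum a_i=a$ and $\sum b_i=b$. Each tensor product has norm at most $\rho^{(a+b)/2}$, and the number of terms depends only on $a$ and $b$. Tensor powers span the symmetric tensors, so the identity extends to all symmetric arguments. The left side depends only on the symmetric parts of its two arguments. Thus $\|P_j\|_{(a)}\le C(j)\rho^{j/2}$ for $1\le a<j$. For $j\ge3$ this includes $a=1$ and $a=2$. \qed

\section{Proof of Proposition \ref{prop:round}}\label{app:round}

In this proof $C$ depends only on $K$. Since $p_j\ge p'_j$ and $\mathcal V(w,d)\le r$,
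\begin{equation}\label{eq:trace}
\tr W=\sum_jv_j\le\sum_jw_j^2(1/p'_j-1)\le(1+\tau)(r-|z|^2)\le2r .
\end{equation}

\textbf{Number of features.} Let $p^0_j=d_j/(\lambda+(1-\lambda)d_j)\le d_j/\lambda$. Then $1/p'_j-1=(1+\tau)(1/p^0_j-1)$, and so
\[
p^0_j-p'_j=\frac{\tau}{1+\tau}\,p^0_j(1-p'_j)\ge\frac\tau2\,p'_j(1-p'_j).
\]
If $p_j>p'_j$, then $t=|w_j|/\tau^2$ exceeds $p'_j$, and
\[
p_j-p'_j\le t(1-p'_j)\le t^2(1/p'_j-1).
\]
By \eqref{eq:trace}, $\sum_j(p_j-p'_j)\le2r/\tau^4$.

Put $V=\sum_jp'_j(1-p'_j)$. The count $\sum_js_j$ has mean at most $b/\lambda-\tau V/2+2r/\tau^4$ and variance at most $V+2r/\tau^4$. Note that $4\sqrt V-\tau V/2\le8/\tau$, and that padding adds at most $h$ features. By Chebyshev's inequality, $\|\hat w\|_0\le b/\lambda+C_0$ with probability at least $15/16$.

\textbf{Form of the error.} If $p_j<1$, then $|w_j|/p_j\le\tau^2$. Hence for all $j$, the variable $\xi_j=w_j(s_j/p_j-1)$ satisfies $|\xi_j|\le\tau^2$, and $v_j/p_j\le\tau^4$. Let $\hat W=\sum_j(s_j/p_j)v_ja_ja_j^T$. Since $\zeta=(W+\tau I)u$,
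\[
Aw'=Aw+\zeta-\hat Wu=Aw+\tau u+e,\qquad e=(W-\hat W)u .
\]
We have $\E\|W-\hat W\|_F^2\le\sum_jv_j^2/p_j\le2r\tau^4$ and $\E|u|^2\le2r/\tau^2$. Therefore $\E|e|\le2r\tau$.

The vector $\tau u=\sum_j\xi_j\,\tau(W+\tau I)^{-1}a_j$ is a sum of independent centered vectors of length at most $\tau^2$. Its covariance $\tau^2W(W+\tau I)^{-2}$ has norm at most $\tau/4$ and trace at most $\tr W$. Including the padding terms, we can write
\[
\hat z=z+\chi+e,\qquad\chi=\sum_i\chi_i ,
\]
where the $\chi_i$ are independent and centered, and $|\chi_i|\le C\tau$. The covariance $\Gamma$ of $\chi$ has norm at most $C\tau$. By \eqref{eq:trace} and the choice of $\alpha$,
\begin{equation}\label{eq:norm}
r\le|z|^2+\tr\Gamma\le(1+\tau)r .
\end{equation}
The matrix $Q=\sum_i\chi_i\chi_i^T$ therefore satisfies
\[
\E\|Q\|_F^2\le\|\Gamma\|\tr\Gamma+\sum_i\E|\chi_i|^4\le C\tau .
\]
By Rosenthal's inequality in Hilbert space, $|\chi|$ and $|\chi-\chi_i|$ have moments of each fixed order bounded by $C$.

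\textbf{Fluctuations.} Let $F$ be $|\cdot|^2$ or $T[\cdot]$ with $T\in\mathcal T$. As multilinear forms on unit vectors, its first three derivatives at a point $v$ are bounded by $C(1+|v|)^K$. We use the Efron--Stein inequality and Taylor's formula, bounding the remainders by the independence of $\chi_i$ and $\chi-\chi_i$:
\begin{align*}
\Var F(z+\chi)&\le\sum_i\E\big(F(z+\chi)-F(z+\chi-\chi_i)\big)^2\\
&\le2\,\E\big[|\nabla F(z+\chi)|^2\|Q\|_F\big]+C\sum_i\E|\chi_i|^4\le C\sqrt\tau .
\end{align*}

\textbf{Means.} For $F=|\cdot|^2$, the mean is controlled by \eqref{eq:norm}. For $F=T[\cdot]$, flatness gives $\|\nabla^2F(v)\|_F\le C(1+|v|)^K$. Since $\chi_i$ is centered and independent of $\chi-\chi_i$, for $0\le t\le1$ we have
\begin{align*}
\frac{d}{dt}\E F(z+t\chi)&=\sum_i\E\big\langle\nabla F(z+t\chi)-\nabla F(z+t\chi-t\chi_i),\ \chi_i\big\rangle\\
&=t\,\E\langle\nabla^2F(z+t\chi),Q\rangle+O\Big(\sum_i\E|\chi_i|^3\Big)=O(\sqrt\tau).
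\end{align*}
Thus $|\E T[z+\chi]-T[z]|\le C\sqrt\tau$.

By Chebyshev's inequality, with probability $0.9$ the claimed estimates hold for $z+\chi$ in place of $\hat z$. By Markov's inequality, with probability $0.9$ we have $|\chi|\le C$ and $|e|\le C\tau$. Adding $e$ then changes each $F$ by at most $C\tau$. The total failure probability is below $1/2$. \qed

\section{Proof of Theorem \ref{thm:rare}}\label{app:rare}

All constants depend only on $\epsilon$. Let $w^*$ be optimal. We may assume that its recall is at least $\epsilon$, so $\epsilon\pi\le q\le\pi/\epsilon$. If $\pi$ exceeds a constant $\pi_0$, we use Theorem \ref{thm:main} with $M=\Sigma$ and accuracy $\epsilon\pi_0/2$, followed by validation. We may therefore assume that the upper $q$-quantile $t$ of the standard normal law exceeds any prescribed constant. Note that $t^2\le2\log(1/\epsilon\pi)$.

Put $A=\Sigma^{1/2}$ and $Z=A^{-1}x$. The law $\nu$ of $Z$ given $y=1$ has density at most $1/\pi$ relative to the standard Gaussian law. For $z=Aw$, the classifier of rate $q$ is $\mathcal H_z=\{z\cdot Z>t|z|\}$, and its recall is $\nu(\mathcal H_z)$. Scale $w^*$ so that $z^*=Aw^*$ has length $t$. Then $\|w^*\|_1\le R:=t\sqrt{B/\lambda}$. Under the Gaussian law conditioned on $\mathcal H_{z^*}$,
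\begin{equation}\label{eq:cap}
Z=z^*+\omega z^*/t+G,\qquad\omega\ge0,\qquad\Pr(\omega>s)\le e^{-ts},
\end{equation}
where $G$ is an independent standard Gaussian vector orthogonal to $z^*$.

\textbf{Finding a center.} This step is a form of list-decodable mean estimation \cite{CSV}. Let $S=\int ZZ^Td\nu$. By \eqref{eq:cap}, for every $u$,
\[
\int_{\mathcal H_{z^*}}\big((Z-z^*)\cdot u\big)^2d\nu\le\frac q\pi|u|^2\le\frac{|u|^2}{\epsilon}.
\]
Since $\nu(\mathcal H_{z^*})\ge\epsilon$, it follows that $|z^*\cdot u|\le C(|u|+\sqrt{u^TSu})$. For an orthogonal projection $\Pi$ of rank $n$, Jensen's inequality gives
\[
\tr(\Pi S)\le4\log\int e^{|\Pi Z|^2/4}d\nu\le4\log(1/\pi)+2n .
\]
So the positive part of $S-2I$ has trace at most $4\log(1/\pi)$.

Estimate every $a_i^TSa_j$ to within $R^{-2}$. Under $\nu$, each $x_ix_j$ has second moment at most $C\log^2(1/\pi)$, so $CR^4\log^2(1/\pi)\log m$ positive examples suffice. By semidefinite programming, find $\hat S$ consistent with these estimates and $\Gamma\succeq0$ such that $\hat S\preceq2I+\Gamma$ and $\tr\Gamma\le4\log(1/\pi)$. Then for all $u$,
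\[
|z^*\cdot u|\le C\big(|u|+|\Gamma^{1/2}u|+\|A^{-1}u\|_1/R\big).
\]
By duality, $z^*=u_0+\Gamma^{1/2}u_1+u_2$, where $|u_0|,|u_1|\le C$ and $|u_2\cdot a_j|\le C/R$ for all $j$.

Apply Lemma \ref{lem:cover} to the seminorm $|\Gamma^{1/2}\cdot|$ and the point $u_1$. It yields $\pi^{-C}$ random points, one of which, $c$, satisfies $|c-\Gamma^{1/2}u_1|\le1$ with probability $0.99$. Let $\theta$ be the Euclidean projection of $c$ onto $\{Av:\|v\|_1\le R\}$, a convex set containing $z^*$. Then
\[
|\theta-z^*|^2\le(c-z^*)\cdot(\theta-z^*)\le C|\theta-z^*|+C .
\]
Hence $|\theta-z^*|\le D$ for a constant $D\ge1$. We run the remaining steps for every nonzero candidate $\theta$, and analyze this one.

\textbf{Localizing.} Let $e=\theta/|\theta|$ and $V=t(e\cdot Z-t)$, and let a prime denote projection orthogonal to $e$. The angle between $e$ and $z^*$ has sine at most $D/t$. By \eqref{eq:cap}, the conditional Gaussian mean of $|V|$ on $\mathcal H_{z^*}$ is thus at most $D^2+D+1$. So we can fix a constant integer $J$ with
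\[
\nu(\mathcal H_{z^*}\cap\{|V|>J\})\le\epsilon/4 .
\]
Let $\varphi$ be the standard normal density. On $[-J,J]$, the Gaussian density of $V$ is at most $e^J\varphi(t)/t\le2e^Jq$. Therefore, on $\{|V|\le J\}$, the law of $(V,Z')$ under $\nu$ is at most $C_2=2e^J/\epsilon$ times the product of Lebesgue measure and the Gaussian law of $Z'$.

If $|z-\theta|\le2D$, then $|z'|\le2D$ and $|z\cdot e-t|\le3D$. The inequality defining $\mathcal H_z$ reads
\begin{equation}\label{eq:local}
z'\cdot Z'>t(|z|-z\cdot e)-\frac{z\cdot e}{t}V=\frac{|z'|^2}{2}-V+o(1),
\end{equation}
where $o(1)\to0$ as $t\to\infty$, uniformly over such $z$ and $|V|\le J$.

\textbf{Matching.} Split $[-J,J]$ into intervals $I$ of a small constant length $\beta$. Let $\nu_I$ be the image under $Z\mapsto Z'$ of $\nu$ restricted to $V\in I$. It has density at most $C_2$ relative to the Gaussian law of $Z'$. Let $H_j$ be the explicitly known Appell tensors of that Gaussian law, and put $L_{I,j}=\int H_j\,d\nu_I$. By \eqref{eq:appell}, $\|L_{I,j}\|_F\le C_2$. Since $\theta'=0$,
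\[
\int e^{z'\cdot Z'}d\nu_I=e^{|z'|^2/2}\sum_{j\ge0}L_{I,j}[z],\qquad L_{I,j}[z]=L_{I,j}[z-\theta].
\]

Again by \eqref{eq:appell}, each number $L_{I,j}(a_{i_1},\dots,a_{i_j})$ is the $\nu$-mean of a known function with second moment at most $C_2$. For $j\le k$, estimate these numbers to within $\eta$ from fresh positive examples, and fit flat tensors to them as in the proof of Theorem \ref{thm:main}. For all candidate centers together, this takes $C\eta^{-2}\log(m/\pi)$ positive examples.

Apply Theorem \ref{thm:core} to the fitted tensors and the first-order tensor $e$, with a small constant $\delta$. We obtain $z=Aw$ with $\|w\|_0\le B/\lambda+C$ and $|z-\theta|\le2D$. The vectors $w$, $w^*$ and $A^{-1}\theta$ have $l_1$-norm at most $CtB/\lambda$. So $\eta=\delta(\lambda/CtB)^k$ suffices to pass to the true tensors, as in \eqref{eq:transfer}. Also $|z'|^2=|z-\theta|^2-(e\cdot(z-\theta))^2$ is within $C\delta$ of $|z^{*\prime}|^2$. For large $k$ and small $\delta$, Lemma \ref{lem:moments} then applies with accuracy $\beta^2$ to the laws of $z'\cdot Z'$ and $z^{*\prime}\cdot Z'$ under each $\nu_I$.

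For $I=[v,v+\beta]$, put $s_I=|z^{*\prime}|^2/2-v$. For large $t$, \eqref{eq:local} gives
\begin{align*}
\nu(\mathcal H_z\cap\{V\in I\})&\ge\nu_I(z'\cdot Z'>s_I+\beta)\ge\nu_I(z^{*\prime}\cdot Z'>s_I+2\beta)-\beta^2,\\
\nu(\mathcal H_{z^*}\cap\{V\in I\})&\le\nu_I(z^{*\prime}\cdot Z'>s_I-2\beta).
\end{align*}
The two events on the right differ only where $V$ is within $3\beta$ of $|z^{*\prime}|^2/2-z^{*\prime}\cdot Z'$. Within $\{|V|\le J\}$, this set has $\nu$-measure at most $6\beta C_2$. Summing over $I$, we get
\[
\nu(\mathcal H_z)\ge\nu(\mathcal H_{z^*})-\epsilon/4-6\beta C_2-2J\beta\ge\nu(\mathcal H_{z^*})-\epsilon/2
\]
for small $\beta$. The constants are chosen in the order $D,J,\beta,k,\delta,\pi_0$.

Finally, $C\log(m/\pi)$ fresh positive examples estimate the recalls of all $(m/\pi)^C$ candidates to within $\epsilon/4$, and we return the best one. Each positive example costs $1/\pi$ draws on average, which gives the stated sample size. \qed

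\begin{thebibliography}{99}
\bibitem{ALPT} R. Adamczak, A. Litvak, A. Pajor and N. Tomczak-Jaegermann. Quantitative estimates of the convergence of the empirical covariance matrix in log-concave ensembles. \emph{J. Amer. Math. Soc.}, 2010.
\bibitem{AFS} A. Argyriou, R. Foygel and N. Srebro. Sparse prediction with the $k$-support norm. \emph{NIPS}, 2012.
\bibitem{ABHZ} P. Awasthi, M.-F. Balcan, N. Haghtalab and H. Zhang. Learning and 1-bit compressed sensing under asymmetric noise. \emph{COLT}, 2016.
\bibitem{ABL} P. Awasthi, M.-F. Balcan and P. Long. The power of localization for efficiently learning linear separators with noise. \emph{J. ACM}, 2017.
\bibitem{AS} K. Axiotis and M. Sviridenko. Sparse convex optimization via adaptively regularized hard thresholding. \emph{JMLR}, 2021.
\bibitem{BK} K. Balasubramanian and S. Kasiviswanathan. A dimension-free bound on the Poincar\'e constant of isotropic log-concave measures. arXiv:2610.07728.
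\bibitem{BKL} P. Bizeul, B. Klartag and J. Lehec. Presenting a proof of the Kannan--Lov\'asz--Simonovits conjecture. arXiv:2610.05474.
\bibitem{CSV} M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. \emph{STOC}, 2017.
\bibitem{DS} J.-C. Deville and C.-E. S\"arndal. Calibration estimators in survey sampling. \emph{J. Amer. Statist. Assoc.}, 1992.
\bibitem{DKKTZ} I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos and N. Zarifis. Agnostic proper learning of halfspaces under Gaussian marginals. \emph{COLT}, 2021.
\bibitem{DKPZ} I. Diakonikolas, D. Kane, T. Pittas and N. Zarifis. The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model. \emph{COLT}, 2021.
\bibitem{Feige} U. Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 1998.
\bibitem{FG} A. Frangioni and C. Gentile. Perspective cuts for a class of convex 0--1 mixed integer programs. \emph{Math. Program.}, 2006.
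\bibitem{J} T. Joachims. A support vector method for multivariate performance measures. \emph{ICML}, 2005.
\bibitem{KKMS} A. Kalai, A. Klivans, Y. Mansour and R. Servedio. Agnostically learning halfspaces. \emph{SIAM J. Comput.}, 2008.
\bibitem{KKM} D. Kane, A. Klivans and R. Meka. Learning halfspaces under log-concave densities: polynomial approximations and moment matching. \emph{COLT}, 2013.
\bibitem{KS} P. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465.
\bibitem{LT} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LMW} H. Lin, V. Mirrokni and D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.
\bibitem{LV} L. Lov\'asz and S. Vempala. The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 2007.
\bibitem{MSS} T. Ma, J. Shi and D. Steurer. Polynomial-time tensor decompositions with sum-of-squares. \emph{FOCS}, 2016.
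\bibitem{MT} Q. Mao and I. W. Tsang. A feature selection method for multivariate performance measures. arXiv:1103.1013.
\bibitem{NVA} H. Narasimhan, R. Vaish and S. Agarwal. On the statistical consistency of plug-in classifiers for non-decomposable performance measures. \emph{NIPS}, 2014.
\bibitem{PUG} S. Puthiya Parambath, N. Usunier and Y. Grandvalet. Optimizing F-measures by cost-sensitive classification. \emph{NIPS}, 2014.
\bibitem{PWE} M. Pilanci, M. Wainwright and L. El Ghaoui. Sparse learning via Boolean relaxations. \emph{Math. Program.}, 2015.
\bibitem{Raz} R. Raz. A parallel repetition theorem. \emph{SIAM J. Comput.}, 1998.
\bibitem{TWT} M. Tan, L. Wang and I. W. Tsang. Learning sparse SVM for feature selection on very high dimensional datasets. \emph{ICML}, 2010.
\bibitem{TV} S. Tikhonov and A. Vasilyan. Proper agnostic learning of functions of halfspaces under Gaussian marginals. arXiv:2605.27594.
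\bibitem{Tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 2015.
\bibitem{Zheng} Z. Zheng. Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.
\bibitem{Biased} A proper SQ PTAS for agnostic learning of arbitrarily biased ReLUs. arXiv:2612.46328.
\end{thebibliography}

\end{document}
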